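# A doubling law for the exploration of rare states by Fleming-Viot particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a Fleming-Viot system of $N$ particles increases the probability of visiting a rare state. For a general class of reversible Markov chains, a state whose mean return time to the absorption set is $h$ is boosted by the factor $(1+h/\log N)^{\log_2 N}$. This holds up to a fixed power of $N$, uniformly in $N$ and in the state. The same factor governs the time to the first reward. For non-reversible chains we obtain bounds of the same form, in which the base 2 is replaced by one plus a ratio of return times of the chain and of its time reversal. In particular, an exponential boost requires exponentially many particles. We also show that uniform rebirth is optimal among all rules that use only the absorbed trajectories. If the rule may inspect the live particles, the optimal exponent rises from $\log_2 N$ to $N-1$, and rebirth on the farthest particle attains it. We apply the results to the $M/M/1/K$ queue, to batch arrivals and to Jackson networks.

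**Keywords:** Fleming-Viot, reinforcement learning, rare rewards, queues, time reversal

## 1. Introduction

In many control problems on stochastic networks, rewards occur only in states of exponentially small stationary probability. A learning algorithm receives no signal until it visits one of them. Mastropietro et al. (2022) proposed to explore such environments with a Fleming-Viot (FV) particle system. One simulates $N$ copies of the chain, and a copy that enters a known reward-free set $\mathcal A$ is moved to the position of another copy, chosen uniformly. They built the policy gradient method FVRL on this idea.

Their explanation of the gain is a heuristic. As $N\to\infty$, the stationary law of a particle approaches the quasi-stationary distribution. In an $M/M/1/K$ queue with load $\rho$ and $\mathcal A=\{0\}$, this distribution gives the blocking state a mass of exponential order $\rho^{K/2}$ instead of $\rho^K$. Their Section 3.4 leaves open a rigorous analysis of the probability of seeing a reward. The difficulty is that $N$ is finite while the state is far away, so that limit theorems for a fixed chain do not apply.

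We solve this problem for a class of chains that drift towards $\mathcal A$. Let $m$ be the stationary law conditioned on $\mathcal A^c$, which is what independent excursions out of $\mathcal A$ would sample. Let $h(z)$ be the mean time to reach $\mathcal A$ from $z$. For reversible chains we prove

$$
\frac{\text{stationary FV probability of }z}{m(z)}=\Big(1+\frac{h(z)}{\log N}\Big)^{\log_2N}N^{O(1)},\tag{1}
$$

uniformly in $N\ge2$ and $z$. At fixed $N$ the boost is thus polynomial in the distance, with exact degree $\log_2N$.

The mechanism is the following. A particle reaches $z$ along the time reversal of a descent from $z$. A copy of it made at time $t$ of the ascent is therefore absorbed around time $2t$. Between $t$ and $2t$ the whole population is replaced by descendants of the climber, and absorption has not yet selected among them. Its chances are multiplied by $N$ in each doubling of time, and there are about $\log_2(h(z)/\log N)$ doublings.

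### Related work and contribution

Most results on the FV system of Burdzy et al. (2000) concern large $N$ for a fixed process. They include uniform propagation of chaos (Cloez and Corujo, 2021), central limit theorems (Cérou et al., 2017), the selection principle for Brownian motion with drift (Tough, 2023), and the study of the absorption flux by Brunet and Derrida (2026). They do not give the probability of states far beyond the bulk of the particles. Garcia et al. (2025) obtain an exponential improvement in exploration for an idealisation of FV in which restarts are drawn from the exact quasi-stationary distribution.

Two results at finite $N$ are closest to ours. Asselah and Thai (2012) bound small exponential moments of the rightmost particle for biased random walks. Kwaśnicki (2023) finds an invariant measure for two particles driven by a symmetric process. In our setting its marginal is proportional to $m(z)h(z)$, which is the case $N=2$ of (1). Explicit invariant laws are also known on the complete graph and on two points (Cloez and Thai, 2016). We know of no earlier result giving the order of the tail for $N\ge3$, even for the biased random walk.

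Our contributions are the two-sided estimate (1), its non-reversible version, the time to the first reward, and the optimal exponents over two classes of rebirth rules. We borrow three tools. The marked particle is a spine construction as in Lyons et al. (1995). The coupling in which descendants of a high particle are not reborn comes from Asselah and Thai (2012). Weighting by $1-1/N$ at each rebirth comes from Villemonais (2014).

Section 2 sets up the model, Section 3 states the results, and Section 4 applies them to queues. The proofs are in the appendices.

## 2. Problem description

We fix a policy. The resulting continuous-time Markov chain $X$ lives on a countable set, has bounded jump rates $q$, and is irreducible with stationary law $p$. Its time reversal has rates $q^*(x,y)=p(y)q(y,x)/p(x)$ and law $\mathbb P^*$. Let $\mathcal A$ be a non-empty proper subset and $T$ its hitting time. Put

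$$
m=p(\,\cdot\mid\mathcal A^c),\qquad h(x)=\mathbb E_xT,\qquad h^*(x)=\mathbb E^*_xT .
$$

Let $\partial$ be the set of states of $\mathcal A^c$ that have a transition to or from $\mathcal A$. We assume throughout that, for some $b\ge2$:

* **(H1)** The total jump rate from each state of $\mathcal A^c$ is at most 1. Non-zero rates between states of $\mathcal A^c$ are at least $1/b$.
* **(H2)** Each transition changes $h$ and $h^*$ by at most $b$.
* **(H3)** Each state of $\partial$ can be reached from any other by at most $b$ transitions inside $\mathcal A^c$.

Constants $c,C>0$ depend only on $b$ and may change from line to line. The symbol $N^{O(1)}$ denotes a factor between $N^{-C}$ and $N^C$.

The particle system $\xi_t=(\xi_t(1),\dots,\xi_t(N))$, $N\ge2$, starts from a deterministic configuration in $\mathcal A^c$. The particles move as independent copies of $X$. A particle that hits $\mathcal A$ is *absorbed* and is immediately reborn at the position of another particle, its *parent*. Tracing parents backwards gives each particle an *ancestral path* in $\mathcal A^c$.

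A *rule* chooses the parent from the history of the system and independent randomness, and may depend on the model. A rule is *blind* if it uses the history only through the initial configuration and the times, labels and ancestral paths of the particles absorbed so far. The FV rule chooses uniformly among the other $N-1$ particles, and is blind.

We write

$$
n_t(z)=\sum_{i=1}^N\mathbb P(\xi_t(i)=z),\qquad \bar h=\max_i h(\xi_0(i)).
$$

The probability that some particle is at $z$ at time $t$ lies between $n_t(z)/N$ and $n_t(z)$. Our objective is to estimate the *boost* $n_t(z)/m(z)$.

## 3. Methodology

We first express the boost as an average over a single path of the reversed chain. We then state the estimates that follow from this representation.

### 3.1 The weight of an ascent

Let $\omega:[0,\Delta)\to\mathcal A^c$ be a path. In the *marked system*, one particle carries a mark and follows $\omega$. The others move and are reborn as usual, and the rule does not see the mark. Whenever the marked particle is chosen as a parent, a fair coin decides which of the two coinciding particles keeps the mark. If $D$ counts these events, the *weight* of $\omega$ is

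$$
W(\omega)=\mathbb E^\omega[2^D].
$$

We write $W_{s,i}(\omega)$ for the weight when, given the history up to time $s$, particle $i$ is marked and made to follow $\omega$ from that time on.

Fix $H_0\ge b$, let $L=\{x\in\mathcal A^c:h^*(x)\le H_0\}$, and let $\tau$ be the hitting time of $L$. By (H2), $\partial\subset L$. For $z\in\mathcal A^c\setminus L$, the *ascent to $z$* is the path $\omega_r=X_{(\tau-r)-}$, $0\le r<\tau$, under $\mathbb P_z^*$.

**Proposition 1.** *For every rule and every $z\in\mathcal A^c\setminus L$,*

$$
n_t(z)=r_t(z)+m(z)\,\mathbb E^*_z\Big[\frac{\mathbf 1_{\tau\le t}}{m(X_\tau)}\,V_{t-\tau}(X_\tau,\omega)\Big],\tag{2}
$$

*where $V_s(x,\omega)=\sum_i\mathbb E[\mathbf 1_{\xi_s(i)=x}W_{s,i}(\omega)]$, and $r_t(z)$ is the mean number of particles at $z$ whose ancestral path has never visited $L$.*

**Proof.** See Appendix A. ∎

### 3.2 Bounds on the boost

For $\beta\in[1/b,b]$ and $M\ge2$, define

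$$
G_M(r)=\Big(1+\frac r{\log M}\Big)^{\log_{1+\beta}M}.
$$

**Theorem 2.** *There is a constant $C$ such that the following holds for all $N\ge2$, $z\in\mathcal A^c$ and $t\ge C(\bar h+h(z)+\log N)$.*

*(i) If $h\ge\beta h^*-b$, then every blind rule satisfies*

$$
n_t(z)\le N^{C}\,m(z)\,G_N(h(z)).
$$

*If the particles start in $\partial$, this holds for all $t\ge0$.*

*(ii) If $h\le\beta h^*+b$, then the FV rule satisfies*

$$
n_t(z)\ge N^{-C}\,m(z)\,G_N(h(z)).
$$

*The FV system is positive recurrent, and both bounds hold for its stationary mean occupation $n_\infty(z)$.*

The proof is in Appendices B and C.

Call the chain *$\beta$-balanced* if $|h-\beta h^*|\le b$. For such a chain the two bounds match, so no blind rule improves on FV by more than a fixed power of $N$. Reversible chains are $1$-balanced, which gives (1). For every chain satisfying (H1)–(H3), part (i) applies with $\beta=1/b$ and part (ii) with $\beta=b$, by Lemma 5(c) below.

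### 3.3 Time to the first reward

Suppose that the rewards lie in a non-empty set $\mathcal C=\{h\ge R\}$, with $R>b$. Let $\tau_{\mathcal C}$ be the first time that a particle enters $\mathcal C$.

**Theorem 3.** *Let the chain be $\beta$-balanced, start the particles in $\partial$, and put $v=m(\mathcal C)G_N(R)$. Every blind rule satisfies*

$$
\mathbb P(\tau_{\mathcal C}\le t)\le N^Cv\,(t+1)\quad(t\ge0),\qquad \mathbb E\tau_{\mathcal C}\ge N^{-C}/v .
$$

*The FV rule satisfies $\mathbb E\tau_{\mathcal C}\le N^C/v$.*

The proof is in Appendix D.

### 3.4 Rules that inspect the live particles

The *farthest-particle rule* chooses a parent with the largest value of $h$.

**Theorem 4.** *Let the chain be reversible and let $t\ge C(\bar h+h(z))$.*

*(i) Every rule satisfies $n_t(z)\le e^{CN}m(z)\,(1+h(z)/N)^{N-1}$.*

*(ii) The farthest-particle rule satisfies $n_t(z)\ge c_N\,m(z)\,h(z)^{N-1}$, where $c_N>0$ depends only on $N$ and $b$.*

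The proof is in Appendices B and E. In terms of the degree of the boost, $N$ particles under this rule do the work of $2^{N-1}$ FV particles, and no rule does better.

## 4. Application to queuing systems

### 4.1 Reaching the blocking state of an $M/M/1/K$ queue

Let the arrival and service rates satisfy $\lambda+\mu=1$ and $\rho=\lambda/\mu<1$. Take $\mathcal A=\{0,\dots,J-1\}$ and put $d=K-J$. The chain is reversible, $\partial=\{J\}$, and

$$
h(x)-h(x-1)=\frac{1-\rho^{K-x+1}}{\mu-\lambda},\qquad J\le x\le K.
$$

Hence (H1)–(H3) hold with $b$ depending only on $\rho$. Moreover $h(K)\asymp d$ and $m(K)\asymp\rho^d$. For $d\ge b$, Theorems 2 and 3 give, for FV started at $J$,

$$
n_\infty(K)=\rho^{d}\Big(1+\frac d{\log N}\Big)^{\log_2N}N^{O(1)},\qquad \mathbb E\tau_{\{K\}}=\frac{N^{O(1)}}{n_\infty(K)}.
$$

| Number of particles | Boost |
|---|---|
| $N$ fixed | $d^{\log_2N}$, up to constants |
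| $N=d^{a}$, $d\to\infty$ | $\exp\big((a+o(1))(\log d)^2/\log2\big)$ |
| $N=e^{\alpha d}$, $\alpha\le1$ | $\exp\big(d\,[\alpha\log_2(1/\alpha)+O(\alpha)]\big)$ |

The boost $\rho^{-d/2}$ suggested by the quasi-stationary distribution therefore requires exponentially many particles, however long the system runs.

In this queue the farthest-particle rule simply copies the longest queue, and needs no knowledge of $\lambda$ or $\mu$. At fixed $N$ its boost has order $d^{N-1}$.

### 4.2 Learning the blocking threshold

The FVRL gradient estimate is proportional to an FV estimate of $p(K-1)$ (Mastropietro et al., 2022, equations (7) and (8)). It vanishes unless a particle visits $K-1$. Before such a visit the system evolves as in an $M/M/1/(K-1)$ queue.

Each learning step runs FV for a time $S$ fixed by an independent preliminary simulation. For $d>b+1$, Theorem 3 bounds the probability that the policy changes during the first $k$ steps by

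$$
k\,(\mathbb ES+1)\,N^C\rho^{d}\Big(1+\frac d{\log N}\Big)^{\log_2N}.
$$

If $\log N=o(d)$, obtaining one update with a fixed positive probability thus needs a budget $k(\mathbb ES+1)\ge\rho^{-d+o(d)}$. Independent excursions restarted at $J$ reach $K-1$ at the same exponential cost.

### 4.3 Non-reversible queues

**Batch arrivals.** Let customers arrive in pairs at rate $\lambda$ and be served singly at rate $\mu>2\lambda$, with $\lambda+\mu=1$ and $\mathcal A=\{0\}$. Let $r>1$ solve $\lambda r(1+r)=\mu$. Then

$$
h(x)=\frac{x}{\mu-2\lambda}=\frac{x}{\lambda(r+2)(r-1)}.
$$

The balance equations $\mu p(x)=\lambda(p(x-1)+p(x-2))$ show that $p(x)$ is proportional to $r^{-x}(1+O(a^x))$, with $a=r/(1+r)$. The reversed chain therefore has drift $-u+O(a^x)$, where $u=\lambda(2r+1)(r-1)$.

Started at any state, the two chains spend the same mean time at that state before $T$. This time is uniformly bounded, since the forward chain is a random walk with non-zero drift. Dynkin's formula now gives $h^*(x)=x/u+O(1)$. So (H1)–(H3) hold, and the chain is $\beta$-balanced with $\beta=(2r+1)/(r+2)$. For example, when $\mu=6\lambda$ the boost has exact degree $\log_{9/4}N$.

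**Jackson networks.** Consider a stable irreducible open network of single-server queues, with $\mathcal A=\{|x|<J\}$, where $|x|$ is the number of customers. Condition (H1) holds after rescaling time. For (H3), go from $x$ to $y$ by first admitting the customers of $y$ and then removing those of $x$.

For (H2), couple the networks started at $x$ and $x+e_i$ by giving the extra customer lowest priority. This yields

$$
0\le h(x+e_i)-h(x)\le\max_{|y|\le J}h(y).
$$

The same argument applies to $h^*$, because the reversed chain is again a Jackson network (Kelly, 1979). Since $h(z)\asymp|z|$, the logarithm of the FV boost has order $\log N\cdot\log(1+|z|/\log N)$, up to an additive $O(\log N)$. If the network is reversible, (1) holds.

## 5. Conclusions and future work

For the reversible chains considered here, FV gains a factor $N$ each time the return time of the target doubles. No blind rule gains more, and the best rule that inspects the particles gains $2^{N-1}$.

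Several questions remain. We do not identify the factor $N^{O(1)}$, which affects the exponential rate when $\log N$ is proportional to the distance. For chains that are not balanced, the degree is determined only up to constant factors. Finally, our results concern visits to rare states, and the variance of estimators built on the farthest-particle rule needs a separate study.

## Appendix A. Proof of Proposition 1 and one-particle estimates

### A.1 Proof of Proposition 1

Mark a particle at $y$ in the original system. Pass the mark by a fair coin whenever its bearer is copied, and discard it if its bearer is absorbed. Given the system, a descendant whose line has gone through $D$ copyings bears the mark with probability $2^{-D}$.

We may drive the bearer of the mark by one copy of $X$, independent of all other driving randomness. Conditioning on this copy gives the marked system. Hence, for $F\ge0$,

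$$
\mathbb E\sum_{\text{descendants at time }u}F(\text{ancestral path})=\mathbb E_y\big[F(X_{[0,u]})\,W(X_{[0,u)});\,T>u\big].\tag{3}
$$

The same identity holds from any time on, conditionally on the past.

An ancestral path that visits $L$ and ends at $z$ has a last jump out of $L$, from some $x$ to some $y$. Summing over the jumps of the particles and using (3) gives

$$
n_t(z)-r_t(z)=\sum_{x\in L,\ y\in\mathcal A^c\setminus L}q(x,y)\int_0^t\mathbb E_y\big[V_{t-u}(x,X_{[0,u)});\,X_u=z,\ \tau>u\big]\,du .
$$

The two chains have the same holding rates. Along any sequence $x=x_0,\dots,x_k=z$,

$$
m(x)\prod_jq(x_{j-1},x_j)=m(z)\prod_jq^*(x_j,x_{j-1}).
$$

Reversing the sequence and its holding times gives (2). ∎

### A.2 One-particle estimates

Put $\eta=1/(2b^2)$ and $\psi(s,t)=2\exp\big(-s^2/[4b^2(s+t)]\big)$.

**Lemma 5.**

*(a) For $0\le\zeta\le\eta$, the process $e^{\zeta h(X_t)+\zeta t/2}$ stopped at $T$ is a supermartingale. In particular, $h(X)$ rises by $s$ before $T$ with probability at most $e^{-\eta s}$.*

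*(b) The process $h(X_r)+r$ stopped at $T$ deviates by $s$ or more from its initial value during $[0,t]$ with probability at most $\psi(s,t)$. In particular, $\mathbb P_x(T\le t)\le\psi(s,t)$ if $h(x)\ge t+s$, and $\mathbb P_x(T>t)\le\psi(s,t)$ if $h(x)\le t-s$.*

*(c) We have $h/b\le h^*\le bh$. For $x,y\in\mathcal A^c$, there is a path from $x$ to $y$ inside $\mathcal A^c$ with at most $h(x)+b+h^*(y)$ transitions.*

*(d) We have $m(z)\ge e^{-Ch(z)}$ on $\mathcal A^c$. For all $R\ge0$,*

$$
\sum_{z:\,h(z)\ge R}m(z)e^{\eta(h(z)-R)}\le C\,m(h\ge R).
$$

*Parts (a) and (b) also hold for the reversed chain, with $h^*$ in place of $h$.*

**Proof.** On $\mathcal A^c$ we have $\sum_yq(x,y)(h(y)-h(x))=-1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp(\zeta(h(X_t)+t)-b^2\zeta^2t)$ stopped at $T$ is a supermartingale for $|\zeta|\le1/b$. This gives (a). The maximal inequality with $\zeta=\pm s/[2b^2(s+t)]$ gives (b). The reversed chain is treated identically.

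By (H1), the mean number of jumps up to $T$ is at most $h(x)$. So some path from $x$ to $\mathcal A$ has at most $h(x)$ transitions, and (H2) gives $h^*(x)\le bh(x)$. Exchanging the two chains gives $h\le bh^*$, and also a path from $\partial$ to $y$ with at most $h^*(y)$ transitions. Joining the paths by (H3) proves (c).

Decompose the stationary chain at its last entrance into $\mathcal A^c$. This gives the cycle formula

$$
m(z)=\frac{\mathbb E_\nu\int_0^T\mathbf 1_{X_t=z}\,dt}{\mathbb E_\nu T},
$$

where the entrance law $\nu$ is carried by $\partial$, so that $\mathbb E_\nu T\le b$. A prescribed path of $k$ transitions inside $\mathcal A^c$ is followed with probability at least $b^{-k}$, and mean holding times are at least 1. With (c) and $h(z)\ge1$, this gives the lower bound on $m(z)$.

When an excursion first enters $\{h\ge R\}$, it has $h\le R+b$. By (a), the remaining integral of $e^{\eta(h-R)}$ has mean at most $2e^{\eta b}/\eta$. The remaining time spent in $\{h\ge R\}$ has mean at least 1. The cycle formula completes the proof of (d). ∎

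### A.3 Cutting the ascent into blocks

Take levels $H_0<H_1<\cdots$ tending to infinity and tolerances $s_j\ge b$. Under $\mathbb P^*_z$, let $\sigma_j$ be the first time that $h^*(X)\le H_j$. If $H_j<h^*(z)$, *block $j$* is the part of the path on $[\sigma_{j+1},\sigma_j)$, and $\Delta_j$ is its duration. We have $h^*>H_j$ throughout this block. The ascent runs through the reversed blocks in the order $0,1,2,\dots$

Block $j$ is *full* if $H_{j+1}<h^*(z)$. It is *regular* if $h^*(X_t)+t$ stays within $s_j$ of its value at $\sigma_{j+1}$ on $[\sigma_{j+1},\sigma_j]$. On a regular block,

$$
h^*\le H_{j+1}+s_j,\qquad \Delta_j\le H_{j+1}-H_j+s_j .\tag{4}
$$

A full block starts above $H_{j+1}-b$. If it is also regular, then

$$
\Delta_j\ge H_{j+1}-H_j-2s_j .\tag{5}
$$

If no deviation larger than $s_j$ occurs within time $H_{j+1}-H_j+s_j$, the block has ended by then and is regular. By Lemma 5(b), conditionally on the past at $\sigma_{j+1}$, it is therefore irregular with probability at most

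$$
\varepsilon_j=\psi(s_j,\;H_{j+1}-H_j+s_j).
$$

In Appendices B and C we use parameters $M\ge2$, $\Lambda$ and $\delta_0\ge1/(6b)$, and set

$$
H_0=\Lambda\log M,\qquad \gamma=(1+\beta/2)^{1/4},\qquad\delta_j=\delta_0\gamma^{-j},\qquad s_j=\delta_jH_j .
$$

The levels will satisfy $\gamma^4H_j\le H_{j+1}\le(b+5)(1+\delta_j)H_j$. Then $s_j$ is increasing, and $s_0\ge b$ for large $\Lambda$. Since $\delta_j/(1+\delta_j)\ge c\gamma^{-j}$,

$$
\varepsilon_j\le2\exp\Big(-\frac{c\,\delta_j^2H_j}{1+\delta_j}\Big)\le2M^{-c\Lambda\gamma^{2j}(1+\delta_j)} .
$$

Given any $C_0$, we can thus choose $\Lambda$, depending on $b$ and $C_0$ but not on $\delta_0$ or $M$, so that

$$
M^{C_0(1+\delta_j)}\,\varepsilon_j^{1/3}\le2^{-j-2}\qquad(j\ge0).\tag{6}
$$

## Appendix B. Upper bounds on the boost

We treat both classes of rules together. Put $M=N$ for blind rules and $M=2^{N-1}$ for arbitrary rules. Let $\overline W(\omega)$ be the supremum of $W(\omega)$ over the class and over initial configurations.

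This supremum is finite, because the number of rebirths is dominated by a Poisson variable of mean $N\Delta$. Conditionally on the past, the continuation of a rule belongs to the same class. Hence $\overline W$ is submultiplicative under concatenation of paths.

The *family* consists of the descendants of the initially marked particle, including the current bearer of the mark. We denote its size by $Z$.

**Lemma 6.** *Let $\varepsilon=\sup_{r<\Delta}\mathbb P_{\omega_r}(T\le\Delta-r)$. If $4M^2\varepsilon\le1$, then $\overline W(\omega)\le M(1+4M^2\varepsilon)$.*

**Proof.** Let $\sigma$ be the first time that a family member is absorbed. We claim that

$$
\mathbb E^\omega[2^{D_\Delta};\sigma\ge\Delta]\le M,\qquad \mathbb E^\omega[2^{D_{\sigma-}};\sigma<\Delta]\le M^2\varepsilon.\tag{7}
$$

*Blind rules.* Modify the system so that a family member that reaches $\mathcal A$ stays there. It is neither reborn nor reported to the rule, and it may still be copied. The two systems agree before $\sigma$.

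In the modified system, all times and choices of rebirth are determined by the motion of non-members and the randomness of the rule. The family tree is therefore independent of the coins and of the randomness driving the members. Given this tree, the mark takes a fair step at each branching, so $2^{D_\Delta}$ has conditional mean $Z_\Delta\le N$.

Given also the coins, the line of each unmarked member leaves $\omega$ at some time $r$ and then moves as $X$. A union bound gives conditional probability at most $N\varepsilon$ for $\{\sigma<\Delta\}$. This proves (7).

*Arbitrary rules.* Before $\sigma$, each copying of a member increases $Z$ by one. Hence $2^D\le2^{N-1}=M$.

Let $Y_r$ be $\varepsilon$ plus the sum of $\mathbb P_x(T\le\Delta-r)$ over the positions $x$ of the unmarked members. This is a martingale between copyings of members, and it at most doubles at each of them. So $2^{1-Z}Y$, stopped at the absorption at $\sigma$, is a supermartingale started at $\varepsilon$. At that absorption $Y\ge1$. Thus $\mathbb P^\omega(\sigma<\Delta)\le M\varepsilon$, and (7) follows.

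Now let $w<\infty$ be the supremum of $\overline W$ over the terminal segments of $\omega$. Each of them satisfies (7). Restart at $\sigma$, where the rebirth contributes at most a factor 2. This gives $w\le M+2M^2\varepsilon w$, which proves the lemma. ∎

**A bound for all high paths.** Suppose that $h^*\ge H\ge\Lambda\log M$ along $\omega$, so that $h\ge H/b$. Cut $\omega$ into at most $1+2b\Delta/H$ pieces of duration at most $H/(2b)$. For large $\Lambda$, Lemma 5(b) gives on each piece

$$
\varepsilon\le2e^{-H/(16b^3)}\le1/(8M^4).\tag{8}
$$

Each piece then has weight at most $2M\le M^2$, and so

$$
\overline W(\omega)\le M^{2+4b\Delta/H}.\tag{9}
$$

**The mean weight of the ascent.** Assume $h\ge\beta h^*-b$ and $\Lambda\ge16b/\eta$. Choose

$$
\delta_0=\beta/6,\qquad H_{j+1}=(1+\beta-3\delta_j)H_j .
$$

On a regular block, $\Delta_j\le\beta H_j-2s_j$ by (4), while $h\ge\beta H_j-s_j$. By Lemma 5(b), Lemma 6 applies to the reversed block with $\varepsilon\le\varepsilon_j$. Using (9) on irregular blocks, the weight of block $j$ is at most

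$$
U_j=M(1+4M^2\varepsilon_j)+\mathbf 1_{\{j\text{ irregular}\}}\,M^{2+4b\Delta_j/H_j}.
$$

Condition on the past of the reversed chain at $\sigma_{j+1}$, and apply Lemma 5(a) with $\zeta=16b\log M/H_j\le\eta$. The conditional mean of $M^{8b\Delta_j/H_j}$ is then at most $e^{\zeta H_{j+1}}\le M^C$. By Cauchy–Schwarz and (6), the conditional mean of $U_j$ is at most

$$
M+4M^3\varepsilon_j+M^C\varepsilon_j^{1/2}\le M(1+2^{-j}).
$$

If there are $k$ blocks, successive conditioning gives $\mathbb E^*_z\prod_jU_j\le e^2M^k$. Since $\sum_j\delta_j\le C$, we have $H_j\ge c(1+\beta)^j\log M$. Together with $H_{k-1}<bh(z)$, this gives $M^k\le M^CG_M(h(z))$.

**Conclusion.** In (2) we have $V\le N\prod_jU_j$, and $m\ge M^{-C}$ on $L$ by Lemma 5(d). Therefore

$$
n_t(z)\le M^Cm(z)G_M(h(z))+r_t(z).\tag{10}
$$

For $z\in L$ this holds with $r_t(z)=0$, because $n_t(z)\le N\le M^Cm(z)$.

By (9), a path of duration $t$ that avoids $L$ has weight at most $M^2e^{\eta t/4}$. Then (3) and Lemma 5(a) give

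$$
\sum_zr_t(z)e^{\eta h(z)}\le M^3e^{\eta\bar h-\eta t/4}.\tag{11}
$$

By Lemma 5(d), $r_t(z)\le M^3m(z)$ once $t\ge C(\bar h+h(z))$. If the particles start in $\partial$, then $r_t=0$. Taking $M=N$ proves Theorem 2(i). Taking $M=2^{N-1}$ and $\beta=1$ proves Theorem 4(i). ∎

We record a consequence. The inequality $\log(1+y)\le\log(1/a)+ay$, valid for $0<a\le1$, gives

$$
G_M(r)\le M^Ce^{\eta r/2}.\tag{12}
$$

Combine (10) for $\beta=1/b$ with (11), (12) and Lemma 5(d) for $R=0$. Under (H1)–(H3) alone we obtain

$$
\sum_zn_t(z)e^{\eta h(z)/2}\le M^C\qquad(t\ge4\bar h).\tag{13}
$$

The FV system is irreducible by Lemma 5(c), and the sublevel sets of $h$ in $\mathcal A^c$ are finite by Lemma 5(d). Thus (13) implies positive recurrence. The stationary bounds in Theorem 2 follow from the finite-time bounds by letting $t\to\infty$.

## Appendix C. Lower bound for the Fleming-Viot rule

Here $M=N$, and we put $\theta=N/(N-1)$. The FV rule is symmetric in the labels, so we may keep the mark on one particle.

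Let $\widetilde{\mathbb P}^\omega$ be the marked system in which an absorbed particle chooses the marked one with probability $2/N$, and each other particle with probability $1/N$. Let $B$ count the rebirths. Comparing the probabilities of each choice gives

$$
W(\omega)=\widetilde{\mathbb E}^\omega[\theta^B].
$$

**Lemma 7.** *Let $\omega$ have duration $\Delta$, with $h^*\ge H\ge\Lambda\log N$ along it. Suppose that*

* *$\mathbb P_x(T>\Delta)\le\varepsilon$ for the initial position $x$ of every unmarked particle;*
* *$\mathbb P_{\omega_r}(h(X_{\Delta-r})>R,\ T>\Delta-r)\le\varepsilon$ for every $r<\Delta$.*

*Let $\Gamma$ be the event that, at time $\Delta$, all particles belong to the family and all unmarked ones have $h\le R$. Then*

$$
\widetilde{\mathbb E}^\omega[\theta^B;\Gamma]\ge N\big(1-\varepsilon^{1/3}N^{4+6b\Delta/H}\big).
$$

**Proof.** *Step 1: a submartingale.* An absorbed non-member joins the family with probability $(Z+1)/N$. The mean of $1/Z$ after its rebirth is

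$$
\frac1N+\frac{N-Z-1}{NZ}=\frac1{\theta Z}.
$$

The rebirth of a member cannot increase $Z$. So $\theta^B/Z$ is a submartingale started at 1, and

$$
1\le N^{-1}\widetilde{\mathbb E}^\omega[\theta^B;\Gamma]+\widetilde{\mathbb E}^\omega[\theta^B;\Gamma^c].\tag{14}
$$

*Step 2: a second moment.* Consider a piece of duration at most $H/(2b)$. Use the modified system from Lemma 6, in which members are not reborn. Put $g(1)=N$ and $g(Z)=1/[Z(Z-1)]$ for $Z\ge2$.

At a rebirth, the mean of $g(Z)$ is multiplied by $\theta^{-2}$ if $Z=1$, and by $(N-2)/N\le\theta^{-2}$ if $Z\ge2$. So $\theta^{2B}g(Z)$ is a supermartingale. As $g\ge N^{-2}$, the mean of $\theta^{2B}$ in the modified system is at most $N^3$.

Condition on all times and choices of rebirth in that system. As in Lemma 6, some member reaches $\mathcal A$ with conditional probability at most $N/(8N^4)$, by (8).

Let $w<\infty$ be the supremum of $\widetilde{\mathbb E}[\theta^{2B}]$ in the unmodified system, over configurations and terminal segments of the piece. Restarting at the first absorption of a member gives $w\le N^3+\theta^2w/8$. Since $\theta\le2$, we get $w\le2N^3\le N^4$. Multiplying over the pieces,

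$$
\widetilde{\mathbb E}^\omega[\theta^{2B}]\le N^{4+8b\Delta/H}.\tag{15}
$$

*Step 3: a negative moment on $\Gamma^c$.* At time $r$, give a non-member at $x$ the value $\mathbb P_x(T>\Delta-r)$. Give an unmarked member at $x$ the value $\mathbb P_x(h(X_{\Delta-r})>R,\ T>\Delta-r)$. Let $Y_r$ be the total value.

Under the motion of the particles, including their jumps into $\mathcal A$, the process $Y$ is a martingale. The rebirth after such a jump adds at most $(Y+2\varepsilon)/N$ in mean. Since $1+1/N\le\theta$, the process $\theta^{-B}(Y+2\varepsilon)$ is a supermartingale. We have $Y_0\le(N-1)\varepsilon$, and $Y_\Delta\ge1$ on $\Gamma^c$. Hence

$$
\widetilde{\mathbb E}^\omega[\theta^{-B};\Gamma^c]\le(N+1)\varepsilon.\tag{16}
$$

By Hölder's inequality, (15) and (16),

$$
\widetilde{\mathbb E}^\omega[\theta^B;\Gamma^c]\le\widetilde{\mathbb E}^\omega[\theta^{-B};\Gamma^c]^{1/3}\;\widetilde{\mathbb E}^\omega[\theta^{2B}]^{2/3}\le\varepsilon^{1/3}N^{4+6b\Delta/H}.
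$$

Substituting in (14) completes the proof. ∎

**Proof of Theorem 2(ii).** Assume $h\le\beta h^*+b$. For $\delta_0\ge1$, to be fixed after $\Lambda$, put

$$
R_j=\beta H_j+(\beta+2)s_j,\qquad H_{j+1}=H_j+R_j+3s_j=\big(1+\beta+(\beta+5)\delta_j\big)H_j .
$$

*The weight of a regular ascent.* On a full regular block, (4) and (5) give

$$
R_j+s_j\le\Delta_j\le C(1+\delta_j)H_j,\qquad h\le\beta(H_{j+1}+s_j)+b\le R_{j+1}-s_j .
$$

Suppose that all unmarked particles have $h\le R_j$ when the ascent enters this block. By Lemma 5(a) and (b), Lemma 7 applies with $H=H_j$, $R=R_{j+1}$ and $\varepsilon=\varepsilon_j$. By (6), the block contributes at least $N(1-2^{-j-2})$ to the weight, on an event that leaves all unmarked particles with $h\le R_{j+1}$.

Let $k$ be the number of full blocks, and suppose that they are all regular. Apply this estimate successively, redefining the family at the start of each block, and use $\theta^B\ge1$ on the last block. We obtain

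$$
W(\omega)\ge N^k/2\quad\text{if initially all unmarked particles have }h\le R_0.\tag{17}
$$

*The start of the ascent.* Put $\ell=\log N$, and let $s\ge4\bar h+\ell$ and $x\in L$. By (13), particle 1 has $h\le C\ell$ at time $s-\ell$ with probability at least $1/2$. Lemma 5(c) then provides a path to $x$ inside $\mathcal A^c$ with $a\le C\ell$ transitions. The particle makes exactly these transitions in the next $\ell$ time units with probability at least $e^{-\ell}(\ell/b)^a/a!\ge N^{-C}$. So

$$
\mathbb P(\xi_s(1)=x)\ge N^{-C_1},\tag{18}
$$

where $C_1$ does not depend on $\delta_0$.

By (13) again, some particle has $h>R_0$ at time $s$ with probability at most $N^Ce^{-\eta R_0/2}$. Since $R_0\ge\delta_0\Lambda\ell$, we can fix $\delta_0$, depending only on $b$, to make this at most $N^{-C_1}/2$. With (17), this gives

$$
V_s(x,\omega)\ge N^{k-C_1}/4
$$

for every ascent whose full blocks are regular.

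*Conclusion.* We have $\sum_j\varepsilon_j\le1/2$ and $\mathbb E^*_z\tau\le h^*(z)$. So with $\mathbb P^*_z$-probability at least $1/4$, all blocks are regular and $\tau\le4h^*(z)$. For $t\ge4\bar h+\ell+4h^*(z)$, formula (2) then gives

$$
n_t(z)\ge m(z)N^{k-C}.
$$

Summability of $\delta_j$ gives $H_j\le C(1+\beta)^j\ell$. Since $H_{k+1}\ge h(z)/b$, we obtain $N^k\ge N^{-C}G_N(h(z))$. This proves the bound for $z\notin L$. For $z\in L$ it follows from (18), because $G_N(h(z))\le N^C$ there. ∎

## Appendix D. Proof of Theorem 3

We have $G_N(R+y)\le G_N(R)G_N(y)$. By (12) and Lemma 5(d), it follows that

$$
\sum_{z\in\mathcal C}m(z)G_N(h(z))\le N^Cv .
$$

So (10) and (11) give, for every blind rule,

$$
n_t(\mathcal C)\le N^Cv+N^3e^{\eta(\bar h-R)-\eta t/4}.\tag{19}
$$

The last term is absent when the particles start in $\partial$.

**Blind rules.** A particle that enters $\mathcal C$ stays there for one time unit with probability at least $e^{-1}$. Hence

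$$
\mathbb P(\tau_{\mathcal C}\le t)\le e\int_0^{t+1}n_s(\mathcal C)\,ds\le N^{C_2}v\,(t+1).
$$

If $4N^{C_2}v\le1$, taking $t=1/(4N^{C_2}v)$ gives $\mathbb E\tau_{\mathcal C}\ge1/(8N^{C_2}v)$. Otherwise the required bound follows from $\mathbb E\tau_{\mathcal C}\ge1/N$, which holds because some particle must jump.

**The FV rule.** By Lemma 5(d), at least half of $m(\mathcal C)$ lies in $\{R\le h\le R+C\}$. Put $t_0=C'(R+\log N)$, with $C'$ large. From any configuration outside $\mathcal C$, Theorem 2(ii) gives $n_t(\mathcal C)\ge N^{-C}v$ for all $t\ge t_0$.

At time $\tau_{\mathcal C}$ all particles have $h\le R+b$. The strong Markov property and (19) therefore give

$$
N^{-C}vt_0\le\int_0^{2t_0}n_t(\mathcal C)\,dt\le\mathbb P(\tau_{\mathcal C}\le2t_0)\;N^C(vt_0+1).
$$

Lemma 5(d) gives $m(\mathcal C)\le Ce^{-\eta R}$, so $vt_0\le N^C$ by (12). Thus $\mathbb P(\tau_{\mathcal C}\le2t_0)\ge N^{-C}vt_0$, uniformly over configurations outside $\mathcal C$. Applying this on successive intervals of length $2t_0$ yields $\mathbb E\tau_{\mathcal C}\le N^C/v$. ∎

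## Appendix E. Proof of Theorem 4(ii)

Here $h=h^*$. Use the blocks of Appendix A.3 with $H_j=2^jH_0$ and $s_j=H_j^{2/3}$. Put $e_0=b/H_0$ and $e_{j+1}=e_j+4H_j^{-1/3}$. Choose $H_0$, depending on $N$ and $b$, so large that for all $j$

$$
e_j\le\frac1{10N},\qquad b\le s_j\le\frac{H_j}{100N},\qquad \sum_j2N\psi(s_j,2H_j)\le\frac14 .
$$

On a full regular block, with time $r$ counted from the moment the ascent enters it,

$$
|h(\omega_r)-H_j-r|\le3s_j,\qquad|\Delta_j-H_j|\le2s_j .
$$

Call the unmarked particles *spaced at level $j$* if they can be numbered $i=1,\dots,N-1$ so that particle $i$ satisfies $|h-iH_j/N|\le e_jH_j$.

**One block.** Suppose that the unmarked particles are spaced at level $j$ when the ascent enters a full regular block $j$. Drive each of them by one copy of $X$ until its absorption, and by a fresh copy afterwards. By Lemma 5(b), except with probability $2N\psi(s_j,2H_j)$, all these copies keep $h(X_t)+t$ within $s_j$ of its initial value until absorption or time $2H_j$. We work on this event.

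Particle $i$ is then absorbed at a time $r_i$ with

$$
|r_i-iH_j/N|\le e_jH_j+s_j .
$$

The times $0,r_1,\dots,r_{N-1},\Delta_j$ are increasing, with gaps of at least $H_j/(2N)\ge50s_j$.

We show by induction on $i$ that particle $i$ is reborn on the marked particle. At time $r_i$, the marked particle has $h\ge H_j+r_i-3s_j$. The particles not yet absorbed have $h\le H_j$. A particle reborn on the marked one at $r_{i'}<r_i$ has $h\le H_j+r_{i'}+4s_j$. So the marked particle is strictly the farthest.

At any time $r\in[r_i,\Delta_j]$, the new unmarked particle has $h$ within $4s_j$ of $H_j+2r_i-r$. It is therefore not absorbed again in this block, and it ends with $h$ within $6s_j$ of $2r_i$. Its final value of $h$ differs from $iH_{j+1}/N$ by at most

$$
2e_jH_j+8s_j=e_{j+1}H_{j+1}.
$$

Thus $D$ increases by $N-1$, and the particles are spaced at level $j+1$.

**The whole ascent.** Suppose that the $k$ full blocks are regular and that the particles are initially spaced at level 0. Since $2^{k+1}H_0\ge h(z)$,

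$$
W(\omega)\ge\tfrac12\,2^{(N-1)k}\ge c_Nh(z)^{N-1}.
$$

**The start of the ascent.** Let $z\notin L$. By (H2), a path from $z$ to $\mathcal A$ contains states $x_i\in\mathcal A^c$ with $|h(x_i)-iH_0/N|\le b$, for $i=1,\dots,N-1$.

Let $s\ge4\bar h+1$ and $x\in L$. By (13), with probability at least $1/2$ all particles have $h\le CN$ at time $s-1$. By Lemma 5(c) and (H1), they then reach $(x,x_1,\dots,x_{N-1})$ at time $s$, without any absorption, with probability at least $c_N$. Hence $V_s(x,\omega)\ge c_Nh(z)^{N-1}$ for every regular ascent.

With $\mathbb P^*_z$-probability at least $1/2$, all blocks are regular and $\tau\le4h(z)$. Formula (2) now proves the bound for $t\ge5\bar h+4h(z)$. For $z\in L$, the same argument with prescribed paths gives $n_t(z)\ge c_N$, which suffices because $h(z)\le H_0$. ∎
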